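# Cut separators with any number of terminals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V,E)$ be a connected undirected graph with $k\ge 2$ terminals at pairwise distance at least $r$. An $r$-separator is an edge set containing at least $r$ edges of every path between two terminals. For $k=r=2$, the minimal $r$-separators are the minimal cut separators of Ben-Ameur and Didi Biha, who described their dominant by path inequalities. That description was later extended to all $r$, still for two terminals. We determine, for all $k$ and $r$, exactly when it is valid. The only obstructions are certain cycles, which we call twisted, and, for odd $r$, certain tripods. The condition can be tested in time $O(|V||E|)$. For nonnegative costs, we also prove that the worst integrality gap of the path inequalities is $2-2/k$ for every $r$, and for $r=2$ we give a formula for the gap of each graph with terminals.

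**Keywords:** Cut Separators, Multiway Cuts, Polyhedra, Integrality Gap

## 1 Introduction

Throughout, $G=(V,E)$ is a simple connected undirected graph, $r\ge1$ is an integer, and $T=\{t_1,\dots,t_k\}$ is a set of $k\ge2$ terminals at pairwise distance at least $r$. A *$T$-path* is a path joining two distinct terminals. A set $F\subseteq E$ is an *$r$-separator* if it contains at least $r$ edges of every $T$-path. The distance assumption just says that $r$-separators exist.

For $r=1$ these sets are the multiway cuts [4]. For $r=2$, call $\delta(C)$ a *cut separator* if $V$ is partitioned into $A_1,\dots,A_k,C$, with $t_i\in A_i$ and no edge between two different sets $A_i$. Every cut separator is a 2-separator. Conversely, a 2-separator $F$ contains a cut separator: take for $A_i$ the component of $t_i$ in $G-F$. The two families therefore have the same dominant.

Write $z^F$ for the incidence vector of $F$, and put
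$$D_r(G,T)=\operatorname{conv}\{z^F: F \text{ is an $r$-separator}\}+\mathbb R^E_+ .$$
This polyhedron is contained in the set $\overline D_r(G,T)$ of vectors $z\ge0$ satisfying the *path inequalities*
$$z(P\setminus S)\ge r-|S|\qquad\text{for every $T$-path $P$ and every } S\subseteq P,\ |S|<r. \tag{1.1}$$

The main theorem of Ben-Ameur and Didi Biha [1, 2] is that $D_2=\overline D_2$ when $k=2$. The dominant was later described for $k=2$ and every $r$ in [3]. In that case the $r$-separators are the sets containing $r$ disjoint cuts between the terminals, a problem studied by Wagner [12]. The two-terminal equality also follows from the theorem of Gerards and Laurent on box $1/d$-integral binary clutters [6]. With three terminals it can fail, and we will determine exactly when.

Let $d$ denote distance in $G$. The nodes fall into three classes.

- A node belongs to $B_i$ if $t_i$ is the only terminal within distance $r/2$ of it.
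- A node is *free* if no terminal is within distance $r/2$ of it.
- Every other node is *central*. It is at distance exactly $r/2$ from at least two terminals, which requires $r$ to be even.

A node is *rigid* if it is a terminal or lies on a $T$-path with exactly $r$ edges. Let $Z$ be the set of rigid nodes. Central nodes are rigid, and free nodes are not.

A *colouring* is a family of disjoint sets $U_1,\dots,U_k$ such that $G[U_i]$ is connected, $B_i\subseteq U_i$, and all nodes of $U_i\setminus B_i$ are free. The nodes of $U_i$ have colour $i$. An edge is *bichromatic* if its ends have two different colours. The obstructions are the following.

- A *twisted cycle* is a cycle of $G-Z$ that, in some colouring, has all its nodes coloured and an odd number of bichromatic edges.
- A *tripod* consists of a free node, its *hub*, and three otherwise disjoint paths from the hub to three different sets $B_i$, all inner nodes being free.

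We prove in Theorem 3.6 that **$D_r(G,T)=\overline D_r(G,T)$ if and only if there is no twisted cycle and, when $r$ is odd, no tripod.** Neither obstruction can occur for $k=2$, so this contains the descriptions in [1, 2, 3]. Parity matters: on trees, equality always holds for even $r$ and can fail for every odd $r$.

The closest result of this type that we know is due to Jost and Naves [8]. They showed that the path relaxation of the node multiway cut problem is integral exactly when an auxiliary graph is bipartite. There each path must be met only once, so the upper bounds on the variables play no role.

Several of our tools are borrowed. Half-integral potentials on a star come from the theory of minimum cost multiflows (Karzanov [9], Hirai [7]). Rounding towards one terminal follows Garg, Vazirani and Yannakakis [5] and Hirai [7]. Our use of the fractional chromatic number follows Singh's work on vertex cover [11].

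For $z\ge0$, we write $d_z$ for distance with edge lengths $z$, and $d_F$ when $z=z^F$. A *free component* is a component of the subgraph induced by the free nodes.

Section 2 shows how to detect the obstructions. Section 3 proves the characterization, and Section 4 measures the integrality gap when it fails. Section 5 lists some open questions.

## 2 A polynomial time algorithm for detecting the obstructions

The sets $B_1,\dots,B_k$ form a colouring. Any colouring can be extended by repeatedly giving an uncoloured free node the colour of a coloured neighbour. When this is no longer possible, the colouring is *maximal*.

A maximal colouring colours exactly those free components that have a neighbour in some $B_i$. So all maximal colourings colour the same nodes, and each component of $G-Z$ is coloured entirely or not at all. For odd $r$, every node is coloured.

A *signing* of a colouring gives a sign $\sigma(v)=\pm1$ to each coloured node of $G-Z$, so that two adjacent such nodes have opposite signs exactly when their colours differ. By propagating signs along a spanning forest, we find in linear time either a signing or a cycle that is twisted in this colouring.

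There may be exponentially many colourings, but one is enough. Call a tripod *closed* if two of its edges at the hub lie on a common cycle of $G-Z$.

**Proposition 2.1** *If there is a closed tripod, there is a twisted cycle. If there is no closed tripod, every twisted cycle is twisted in every maximal colouring.*

**Proof:** Consider a closed tripod with hub $v$ and paths $Q_1,Q_2,Q_3$ ending, say, in $B_1,B_2,B_3$. Let $C$ be a cycle of $G-Z$ through the first edges of $Q_1$ and $Q_2$. Give colour $a$ to $Q_a-v$, and extend the colouring as far as possible without colouring $v$. This colours all of $C-v$. We may now give $v$ colour 1 or colour 3. The numbers of bichromatic edges of $C$ for these two choices differ by one, so $C$ is twisted.

Now suppose there is no closed tripod. Let $C$ be a cycle of $G-Z$ that is entirely coloured in some colouring. If $C$ is not monochromatic, deleting its bichromatic edges splits it into monochromatic paths, which we call runs.

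Suppose a run $R$ of colour $b$ has only free nodes, and the two neighbouring runs have different colours $a$ and $c$. Take a shortest path in $G[U_b]$ from $R$ to $B_b$, starting at $v\in R$. From $v$, also follow $C$ in each direction until leaving $R$, and continue by shortest paths in $G[U_a]$ and $G[U_c]$ to $B_a$ and $B_c$. These three paths form a closed tripod, a contradiction.

Consequently, if $C$ has only free nodes, it carries at most two colours and has an even number of bichromatic edges. Otherwise, cut $C$ at its nonfree nodes. Each piece carries at most two colours, so it has an odd number of bichromatic edges exactly when its ends lie in different sets $B_i$. In both cases the parity does not depend on the colouring. Finally, every maximal colouring colours all of $C$. ∎

**Proposition 2.2** *In time $O(|V||E|)$ one can decide whether there is a twisted cycle or, when $r$ is odd, a tripod.*

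**Proof:** Breadth-first searches from the terminals give $Z$ and the sets $B_i$. A tripod exists exactly when some free component has neighbours in three different sets $B_i$. If $r$ is odd and there is a tripod, we stop. If $r$ is odd and there is none, Proposition 2.1 reduces the problem to signing one maximal colouring. For even $r$, it remains to detect closed tripods.

Let $r$ be even. A rigid node adjacent to a free node is central, so all tripods lie in $G-Z$. Consider a 2-connected block $H$ of $G-Z$ and a component $Y$ of the subgraph of $H$ induced by its free nodes. Let $Y^+$ consist of $Y$ and its neighbours in $H$. For $x\in Y^+$, let $L(x)$ be the set of indices $i$ such that some path from $x$ to $B_i$ uses no edge of $H$ and has only free nodes before its last one. In particular, $L(x)=\{i\}$ if $x\in B_i$.

We claim that a tripod with hub in $Y$ and at least two hub edges in $H$ exists exactly when three distinct nodes of $Y^+$ have distinct representatives in their lists.

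Given the tripod, take the last node in $H$ of each of its paths. A path that leaves a block never returns to it, and at most one of the three leaves at the hub. So these nodes are as required.

Conversely, join the three nodes by a minimal tree in $H$ whose other nodes, and all of whose non-leaves, lie in $Y$. Append the paths defining the representatives. These lie in different components of $(G-Z)-E(H)$, so we obtain the required tripod.

Any two edges of $H$ lie on a common cycle, so this test detects exactly the closed tripods. For a given block, all lists are found in time $O(|E|)$. Each test asks for a bipartite matching of size three, and these tests take total time $O(|E|)$. There are at most $|V|$ blocks. ∎

## 3 Linear formulations

For $c\in\mathbb R^E_+$, consider
$$(LP)\qquad \min\{cz: z\in\overline D_r(G,T)\}.$$
The polyhedra $D_r$ and $\overline D_r$ both have recession cone $\mathbb R^E_+$. They are therefore equal exactly when, for every $c\ge0$, some $r$-separator is optimal for $(LP)$.

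A vector $z\ge0$ satisfies (1.1) exactly when its truncation $(\min\{z_e,1\})_{e\in E}$ gives every $T$-path length at least $r$. Thus $(LP)$ has the same value as the compact program
$$\min\{cz:\ 0\le z\le1,\ \ |\pi_i(u)-\pi_i(v)|\le z_{uv},\ \ \pi_i(t_i)=0,\ \ \pi_i(t_j)\ge r\},$$
where the constraints range over all $uv\in E$ and $i\ne j$.

We will use a geometric formulation. Glue $k$ segments of length $r/2$, the *legs*, at a common end $o$, and let $\rho$ be the metric of this star. Write $(i,h)$ for the point of leg $i$ at *height* $h$, that is, at distance $h$ from $o$. The point $o$ belongs to every leg. Put $\tau_i=(i,r/2)$.

A point of height $h$ is *integral* if $r/2-h\in\mathbb Z$, and *fractional* if $r/2-h\in\mathbb Z+\frac12$. Two points of the same kind are at integer distance. Two points of different kinds are at a distance in $\mathbb Z+\frac12$. Note that $o$ is integral for even $r$ and fractional for odd $r$.

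A *placement* is a map $p$ from $V$ to the star such that $p(t_i)=\tau_i$ and
$$z^p_{uv}:=\rho(p(u),p(v))\le1\qquad\text{for all }uv\in E.$$
Then $z^p\in\overline D_r$. If all nodes are at integral points, $z^p$ is the incidence vector of an $r$-separator.

A placement is *half-integral* if all heights are in $\frac12\mathbb Z$. It is *rooted* if, for each $i$, the nodes of positive height on leg $i$ induce a connected subgraph.

**Proposition 3.1** *For every $c\ge0$, there is a rooted half-integral placement $p$ such that $z^p$ is optimal for $(LP)$. For rational $c$, it can be found in polynomial time.*

**Proof:** For $z\in\overline D_r\cap[0,1]^E$, define
$$p_z(v)=\begin{cases}(i,\ r/2-d_z(t_i,v))&\text{if } d_z(t_i,v)<r/2,\\ o&\text{if there is no such } i.\end{cases}$$
This is well defined because $d_z(t_i,t_j)\ge r$.

We have $z^{p_z}\le z$. For an edge with both ends on one leg, this is the triangle inequality. For an edge $uv$ with ends of positive height on legs $i\ne j$, it follows from $d_z(t_i,u)+z_{uv}+d_z(v,t_j)\ge r$. So $p_z$ is a placement. Shortest paths to the terminals show that it is rooted.

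Start from an optimal $z\le 1$. Choose $\theta$ uniformly in $(0,1)$ and replace each height $h$ of $p_z$ by
$$\varphi(h)=\tfrac12\big(\lfloor h+\theta\rfloor+\lceil h-\theta\rceil\big).$$
The function $\varphi$ is odd and nondecreasing, fixes $\frac12\mathbb Z$, and satisfies $\varphi(h+1)=\varphi(h)+1$. Also, $\varphi(h)$ has expectation $h$.

An edge length $h-h'\ge0$ becomes $\varphi(h)-\varphi(h')$, and an edge length $h+h'$ becomes $\varphi(h)-\varphi(-h')$. Lengths therefore remain at most 1 and keep their expectations. One of the $O(|V|)$ outcomes is thus an optimal half-integral placement $q$. Take $p=p_{z^q}$. ∎

Let $p_0$ be the placement $p_z$ obtained from the all-ones vector. It puts each $v\in B_i$ at $(i,r/2-d(t_i,v))$, and all other nodes at $o$.

**Proposition 3.2** *Every placement $p$ has the following properties.*

1. *The nodes of $B_i$ lie on leg $i$, and central nodes lie at $o$.*
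2. *If $f\in Z$, then $p(f)=p_0(f)$ and this point is integral. It has positive height unless $f$ is central.*
3. *If $f\in Z$ and $f\ne t_i$, then $d(f,t_j)=r-\rho(\tau_i,p(f))$ for some $j\ne i$.*

**Proof:** We have $\rho(p(u),p(v))\le d(u,v)$ for all $u,v$, which gives the first statement. The other two are clear for terminals.

Let $f$ lie on a path with $r$ edges from $t_a$ to $t_b$, where $d(f,t_b)\le d(f,t_a)$. Since $\rho(\tau_a,\tau_b)=r$, the point $p(f)$ must be on leg $b$ at distance $d(f,t_b)$ from $\tau_b$. This gives the second statement. For the third, take $j=a$ if $i=b$, and $j=b$ otherwise. ∎

A rooted placement defines a colouring: let $U_i$ consist of $B_i$ and the nodes of positive height on leg $i$. By Proposition 3.2, these sets are disjoint and the nodes added to $B_i$ are free.

**Proposition 3.3** *Suppose there is no twisted cycle and, if $r$ is odd, no tripod. Then for every $c\ge0$ some $r$-separator is optimal for $(LP)$.*

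**Proof:** Take $p$ from Proposition 3.1. Extend its colouring to a maximal one, and let $\sigma$ be a signing. Every coloured node lies on the leg of its colour.

Call a node fractional if it lies at a fractional point. Such a node is not rigid. It is also coloured: for even $r$ it has positive height, and for odd $r$ all nodes are coloured.

Define $p^+$ and $p^-$ by moving each fractional node $v$, of colour $i$ and height $h$, to
$$p^\pm(v)=(i,\ h\pm\sigma(v)/2).$$
The other nodes do not move.

A negative height arises only if $r$ is odd and $p(v)=o$. Then $v$ is free, because the nodes of the sets $B_i$ have height at least $\frac12$ when $r$ is odd. As there is no tripod, we can fix for each free component $Y$ two distinct indices that include the colours of all neighbours of $Y$. They also include the colours inside $Y$. If $v\in Y$ and these indices are $i,j$, we read $(i,-\frac12)$ as $(j,\frac12)$.

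For every edge, the positions of its ends in $p,p^+,p^-$ now lie in the union of two legs, which is isometric to an interval. There are three cases.

- If neither end is fractional, the edge does not change.
- If both ends are fractional, the definition of a signing shows that they are translated by the same amount along the interval. The length does not change.
- If exactly one end is fractional, the edge has length $\frac12$ in $p$. It has length 0 in one of $p^+,p^-$ and length 1 in the other.

So $p^+$ and $p^-$ are placements at integral points, and $z^p=\frac12(z^{p^+}+z^{p^-})$. Both give optimal $r$-separators. ∎

**Proposition 3.4** *If $r$ is odd and there is a tripod, then $D_r\ne\overline D_r$.*

**Proof:** Give cost 1 to the edges of the tripod and cost 0 to all others. Each of its three ends is at distance $(r-1)/2$ from the corresponding terminal. So $p_0$ puts the ends at height $\frac12$ and the other nodes of the tripod at $o$. Hence $cz^{p_0}=3/2$.

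Any two paths of the tripod extend to a $T$-path by adding $r-1$ edges. An $r$-separator must therefore meet at least two of the three paths, and it costs at least 2. ∎

For a twisted cycle, it is not enough to place its nodes at fractional points. Their positions must also be determined by the edge lengths. We arrange this by an extremal choice.

**Proposition 3.5** *If there is a twisted cycle, then $D_r\ne\overline D_r$.*

**Proof:** Fix a maximal colouring in which the cycle is twisted, and let $M$ be the node set of the component of $G-Z$ containing it. All nodes of $M$ are coloured, and all neighbours of $M$ outside $M$ are rigid.

Let $\mathcal C$ be the finite set of placements that agree with $p_0$ outside $M$ and put each node of $M$ at a fractional point on the leg of its colour. The lowest fractional height is $h_0=\frac12$ for even $r$, and $h_0=0$ for odd $r$. The highest is $(r-1)/2$.

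*Step 1: $\mathcal C$ is nonempty.* Give each $v\in M\cap U_i$ the height
$$\max\{h_0,\ (r+1)/2-d(t_i,v)\}.$$
Thus free nodes get height $h_0$, and nodes of $B_i$ are raised by $\frac12$ from their position in $p_0$. We check that all edges meeting $M$ have length at most 1. This is clear for monochromatic edges inside $M$.

Let $uv$ be an edge inside $M$ with colours $i\ne j$. Since $d(t_i,v)>r/2$, we have $d(t_i,u)>r/2-1$. So $u$ has height less than $\frac32$, and likewise so does $v$. For even $r$, both heights are $\frac12$. For odd $r$, they are 0 or 1. They are not both 1, since $uv$ would then lie on a $T$-path with $r$ edges.

Now let $vf$ be an edge with $v\in M$ and $f\in Z$. If $v$ is free, then $p_0(f)$ is integral of height less than 1. Its height is then $\frac12-h_0$, and the edge has length $\frac12$.

If $v\in B_i$, then $p_0(v)$ and $p_0(f)$ are integral points at distance 0 or 1. Raising $v$ makes the edge too long only if $\rho(\tau_i,p_0(f))=d(t_i,v)+1$. In that case Proposition 3.2 gives $j\ne i$ with $d(f,t_j)=r-d(t_i,v)-1$. This makes $v$ rigid, a contradiction.

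*Step 2: an extremal placement.* Choose $p\in\mathcal C$ minimizing $z^p(E)$ and, subject to this, the sum of the heights. Write $z=z^p$, and let $h(v)$ be the height of $v$. Edges inside $M$ have length 0 or 1, and edges between $M$ and $Z$ have length $\frac12$. We will show that every $v\in M\cap U_i$ satisfies
$$d_z(t_i,v)=r/2-h(v), \tag{3.1}$$
$$d_z(v,t_j)=r/2+h(v)\quad\text{for some } j\ne i. \tag{3.2}$$
In both cases the inequality $\ge$ holds in every placement.

Rigid nodes of $B_i$ satisfy (3.1). Moreover, (3.1) passes from a node on leg $i$ to any neighbour on that leg that is not higher.

Let $X$ be the set of nodes of $M$ that have height at least 1 and violate (3.1). A neighbour $u\notin X$ of $v\in X$ lies on the same leg as $v$. It must be lower, since otherwise it would pass (3.1) to $v$. Now lower all nodes of $X$ by 1. Edges leaving $X$ of length 1 get length 0, and all other edges keep their lengths. The new placement is in $\mathcal C$, so the choice of $p$ forces $X=\emptyset$.

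It remains to treat $v\in M\cap U_i$ of height $h_0$. Follow a path in $G[U_i]$ from $v$ to $t_i$, up to the first node that is not a node of $M$ of height $h_0$. That node is either in $M$ with height at least 1, or a rigid node of $B_i$. It is higher than $v$ and satisfies (3.1), which then passes back along the path to $v$.

*Step 3: proof of (3.2).* Now let $X$ be the set of nodes of $M$ violating (3.2). A bichromatic edge $uv$ inside $M$ has length $h(u)+h(v)$, so (3.1) at one end gives (3.2) at the other. Hence no such edge meets $X$. In particular, $X\ne M$.

Let $x\in X$ have colour $i$, and let $u\notin X$ be a neighbour. We claim that $u$ is strictly higher than $x$ on leg $i$. If $u\in M$, then $u$ has colour $i$, and $h(u)\le h(x)$ would pass (3.2) from $u$ to $x$. If $u$ is rigid and the claim fails, then $u\ne t_i$ and $p(x)$ lies between $\tau_i$ and $p(u)$. Proposition 3.2 then gives $j\ne i$ with
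$$d_z(x,t_j)\le\rho(p(x),p(u))+r-\rho(\tau_i,p(u))=r/2+h(x).$$
This contradicts $x\in X$, and the claim follows.

Put $X'=\{x\in X: h(x)<(r-1)/2\}$. Every edge leaving $X'$ leads to a higher node on the same leg. Raise all nodes of $X'$ by 1. Edges from $X'$ to $M\setminus X'$ go from length 1 to length 0, and all other edges keep their lengths. The new placement is in $\mathcal C$.

If $X\ne\emptyset$, some edge joins $X$ to $M\setminus X$, and by the claim its end in $X$ belongs to $X'$. The total length then decreases, a contradiction. This proves (3.2).

*Step 4: $z\notin D_r$.* Suppose $z\ge\sum_F\lambda_Fz^F$, a convex combination of $r$-separators with all $\lambda_F>0$. Fix one of these sets $F$.

Call a walk *tight* if it joins two distinct terminals and has $z$-length $r$. Each $r$-separator gives such a walk length at least $r$, so equality holds throughout. It follows that a tight walk is a shortest walk for $d_F$, of length $r$. It also follows that $z^F_e=z_e$ for each edge $e$ of the walk with $z_e\in\{0,1\}$.

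For $v\in M\cap U_i$, put
$$\varepsilon(v)=d_F(t_i,v)-d_z(t_i,v).$$
By (3.1), this number lies in $\mathbb Z+\frac12$, so it is nonzero. Let $uv$ be an edge inside $M$.

If both ends have colour $i$ and $h(u)\ge h(v)$, then (3.1) at $u$ and (3.2) at $v$ give a tight walk from $t_i$ through $u$ and then $v$. So $d_F(t_i,v)=d_F(t_i,u)+z_{uv}$, and the same identity holds for $d_z$. Hence $\varepsilon(u)=\varepsilon(v)$.

If the ends have colours $i\ne j$, then (3.1) at both ends gives a tight walk from $t_i$ through $uv$ to $t_j$. So $d_F(t_i,u)+z_{uv}+d_F(v,t_j)=r$, and the same identity holds for $d_z$. Hence $\varepsilon(u)=-\varepsilon(v)$.

Going once around the twisted cycle gives $\varepsilon(v)=-\varepsilon(v)$, a contradiction. Thus $z\in\overline D_r\setminus D_r$. ∎

**Theorem 3.6** *Let $G$ be connected, with $k\ge2$ terminals at pairwise distance at least $r\ge1$. Then $D_r(G,T)=\overline D_r(G,T)$ if and only if there is no twisted cycle and, when $r$ is odd, no tripod. This can be decided in time $O(|V||E|)$. When it holds, a minimum cost $r$-separator can be found in polynomial time for all nonnegative rational costs.*

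**Proof:** The equivalence follows from Propositions 3.3, 3.4 and 3.5, and the test is Proposition 2.2. The proof of Proposition 3.3 constructs an optimal $r$-separator from the placement of Proposition 3.1. ∎

## 4 The integrality gap

Let $\gamma_r(G,T)$ be the least $\gamma\ge1$ such that, for every $c\ge0$, some $r$-separator costs at most $\gamma$ times the value of $(LP)$. Theorem 3.6 says when $\gamma_r(G,T)=1$.

**Proposition 4.1** *We have $\gamma_r(G,T)\le2-2/k$, and an $r$-separator within this factor can be found in polynomial time. The bound is attained for every $r\ge1$ and $k\ge2$.*

**Proof:** Take $p$ from Proposition 3.1. Choose $l\in\{1,\dots,k\}$ uniformly, and move every fractional node by $\frac12$ towards $\tau_l$. Edges of integer length do not become longer. An edge of length $\frac12$ gets length 0 or 1, and it gets length 0 for at least one value of $l$. We obtain an $r$-separator of expected cost at most $(2-2/k)\,cz^p$, and we can try all $l$.

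For odd $r$, take a subdivided star with $k$ paths of $(r+1)/2$ edges, whose leaves are the terminals. Give cost 1 to the $k$ edges at its centre, and cost 0 to the others. The optimum is $k-1$, while $cz^{p_0}=k/2$.

For any $r\ge2$, let $H$ be a graph whose nodes are properly labelled with $1,\dots,k$. Construct $G$ as follows.

- Replace each edge of $H$ by a path of $r-1$ edges.
- Join each node $v$ of $H$ to the terminal of its label by an edge $e_v$.
- Join $t_1$ to each other terminal by a new path of $r$ edges.

The edges $e_v$ cost 1 and all others cost 0. A set of edges $e_v$, together with all edges of cost 0, is an $r$-separator exactly when the corresponding nodes form a vertex cover of $H$. Indeed, a path of $H$ with at least two edges already provides $2(r-1)\ge r$ edges of cost 0.

The vector with value $\frac12$ on the edges $e_v$ and 1 elsewhere is feasible for $(LP)$. For $H=K_k$, the ratio is therefore at least $(k-1)/(k/2)$. ∎

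This construction also shows that finding a minimum cost $r$-separator is NP-hard for all fixed $r\ge2$ and $k\ge3$. Indeed, vertex cover remains NP-hard on graphs obtained by subdividing every edge twice [10], and these have an obvious proper labelling with three labels.

For even $r$, the number of terminals can be replaced by a finer parameter. The *contact graph* of a colouring has one node for each component of each graph $G[U_i\setminus Z]$. Two components are adjacent if an edge of $G$ joins them. Let $\chi$ be the largest fractional chromatic number of a contact graph, or 2 if that is larger. Then $2\le\chi\le k$.

**Theorem 4.2** *For even $r$, we have $\gamma_r(G,T)\le2-2/\chi$. For cut separators, that is, for $r=2$,*
$$\gamma_2(G,T)=2-2/\chi .$$

**Proof:** Take $p$ from Proposition 3.1, together with its colouring. Every fractional node is nonrigid and has positive height, so it belongs to a node of the contact graph.

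A fractional colouring of the contact graph gives a random stable set $I$ containing each node with probability at least $1/\chi$. By discarding nodes at random, we make these probabilities exactly $1/\chi$. Raise by $\frac12$ the fractional nodes that belong to members of $I$, and lower all other fractional nodes by $\frac12$.

An edge with two fractional ends of the same colour keeps its length. If the two fractional ends have different colours, both have height $\frac12$ and at most one is raised, so the length does not increase. An edge of length $\frac12$ gets length 0 or 1, the latter with probability $1/\chi$ or $1-1/\chi$. Since $\chi\ge2$, we obtain an $r$-separator of expected cost at most $(2-2/\chi)\,cz^p$.

Now let $r=2$. We may assume $\chi>2$. Choose a colouring whose contact graph has fractional chromatic number $\chi$. By duality, there are weights $w_K\ge0$ on the nodes of this graph, of total weight $\chi$, such that every stable set has weight at most 1.

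Here $U_i\cap Z=\{t_i\}$, so each component $K$ of colour $i$ is adjacent to $t_i$. Let $E_K$ consist of the edges inside $K$ and one edge from $K$ to $t_i$. Give cost $w_K$ to every edge of $E_K$, and cost 0 to all remaining edges.

Put $U_i\setminus\{t_i\}$ at $(i,\frac12)$, and all other nonterminals at $o$. This is a placement, because each neighbour of $t_i$ is central or belongs to $B_i$. Its cost is $\chi/2$.

If a 2-separator $F$ missed both $E_K$ and $E_{K'}$ for adjacent $K,K'$, some $T$-path would contain at most one edge of $F$. So the components $K$ with $E_K\cap F=\emptyset$ form a stable set, and $c(F)\ge\chi-1$. Hence $\gamma_2(G,T)\ge2-2/\chi$. ∎

Contact graphs are minors of $G-T$. By the four colour theorem, the gap is thus at most $3/2$ whenever $r$ is even and $G-T$ is planar, however many terminals there are. For odd $r$, the proof of Proposition 4.1 shows that it can equal $2-2/k$ on a tree.

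## 5 Conclusion

The path inequalities describe the dominant of the $r$-separators exactly when twisted cycles, and tripods for odd $r$, are absent. This extends the two-terminal description to its full range of validity, for every number of terminals and every $r$.

We have not determined the gap of each individual instance for $r\ne2$. It would also be interesting to find the analogue of Theorem 3.6 when nodes are selected instead of edges. The case $r=1$ of that question is settled in [8].
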